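# Existence of steady Stokes free surfaces without surface tension in slowly driven layers with two stagnation points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic planar layer of Stokes fluid under gravity, without surface tension, is driven by a prescribed velocity on its floor. We assume that the driving is slow and that the flow it induces under a flat lid has exactly two surface stagnation points per period, both simple. We prove that the steady free surface problem is then solvable if cusps are admitted. The surface is analytic apart from zero, one or three cusps, which lie in a disc smaller than any prescribed power of the driving amplitude. Solutions with cusps exist for a locally open and dense set of such data. The result applies to Kasumba's driven cavity, taken with the symmetric stress and vertical gravity, when the ratio of viscosity to gravity is small.

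*Key words and phrases.* Free surface flow, Stokes equations, stagnation point, cusp, shape optimization.

## 1. Introduction

Steady viscous flows with a free surface can be computed by shape optimization. Kasumba [11] proposed three cost functionals for the planar Stokes problem without surface tension and tested them on a driven cavity. Rabago and Notsu [13] added a fourth. These methods search for a zero of the cost, so they presuppose that the free surface problem has a solution. Neither paper proves this, and it is the question considered here.

Known existence results can be grouped by the mechanism that controls short waves on the surface. The first mechanism is surface tension. We refer to [15, 3] and the references there; both papers need a positive coefficient. The second is a current along the surface, as in flows down an incline or a channel [1, 2] and in waves travelling at nonzero speed [12]. A different problem, that of a three-dimensional self-gravitating body, is treated by a Nash–Moser method in [4].

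In a driven cavity without surface tension neither mechanism is available, since the surface velocity vanishes at the walls. To our knowledge, no existence theorem for an open set of data is known for the planar problem with surface stagnation points.

A separate line of work concerns cusps, which are observed where a viscous surface flow converges [10]. Exact solutions without gravity have been found in special geometries by conformal mapping [14, 9, 8], and the local structure of cusps is described in [6, 5]. We use the complex representation of Garabedian [7] and Richardson [14]. The symmetric member of our first family of model curves is the cuspidal cubic of Jeong and Moffatt [9].

We show that cusps yield an existence theorem for slow driving with two simple stagnation points. For a floor velocity of size $\varepsilon$, the problem can be solved to all orders in $\varepsilon$ by smooth surfaces. Inverting the linearized operator on the remainder produces a pole, with a complex strength, at the point where the surface flow converges. We replace this pole by a small cusped curve of the same strength. Cissoids realize every nonzero strength that is not a positive real number, and an inverted deltoid realizes the rest. The strength therefore never has to be computed.

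Section 2 states the problem and the main theorem. Section 3 gives the complex formulation and the approximate solutions. Section 4 studies the sensitivity of the equations to a cusped perturbation of the domain. Section 5 contains the proof of the theorem and two examples.

## 2. Problem set up

### 2.1. Notations

We identify $(x,y)$ with $z=x+iy$. Flows and domains are $2\pi$-periodic in $x$. Areas, zeros and cusps are counted per period, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $f=\sum\hat f(n)e^{in\zeta}$, given on a horizontal line or strip, put
$$Pf=\sum_{n\ge1}\hat f(n)e^{in\zeta},\qquad Qf=f-Pf,\qquad \langle f\rangle=\hat f(0),\qquad f^*(\zeta)=\overline{f(\bar\zeta)}.$$
We call $f$ *upper* if $f=Pf$, *lower* if $f=Qf$, and *real* if $f=f^*$. Upper functions extend holomorphically upwards and lower functions downwards. Products of lower functions are lower. The primitive with zero mean is denoted by $\partial^{-1}$.

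The norm of $H^s(\mathbb T)$ is $\|\cdot\|_s$, and $O_s(r)$ denotes a function with $\|\cdot\|_s\lesssim r$. We use $\|f\|_\infty^2\lesssim\|f\|_0\|f\|_1$ and $\|f\|_{-1}\lesssim\|f\|_{L^1}$ without comment.

### 2.2. State problem

Fix $d>0$. The fluid occupies the domain $\Omega$ between the floor $\Gamma_D=\{y=-d\}$ and a free surface $\Gamma_f$. Let
$$\mathcal G=\{\mathbf g\in H^{1/2}(\mathbb T;\mathbb R^2):\langle g_2\rangle=0\},\qquad \mathbb S(\mathbf u,p)=-pI+\nabla\mathbf u+\nabla\mathbf u^t.$$
For $\mathbf g\in\mathcal G$ we consider
$$\begin{cases}-\Delta\mathbf u+\nabla p=(0,-2),\quad \operatorname{div}\mathbf u=0&\text{in }\Omega,\\ \mathbf u=\varepsilon\mathbf g&\text{on }\Gamma_D,\\ \mathbb S(\mathbf u,p)\mathbf n=0,\quad \mathbf u\cdot\mathbf n=0&\text{on }\Gamma_f,\\ |\Omega|=2\pi d.\end{cases}\tag{1}$$
General viscosity and gravity reduce to this form, with $\varepsilon$ proportional to their ratio. We use the physical traction $\mathbb S\mathbf n$. In [11] the term $\nabla\mathbf u^t$ is omitted, and we claim nothing for that variant.

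By a *solution* of (1) we mean the following.

- The curve $\Gamma_f$ is simple. It is real analytic except for finitely many ordinary (semicubical) cusps pointing into the fluid.
- We have $\mathbf u\in H^1(\Omega)$ and $p\in L^2(\Omega)$, and $\mathbf u$ is continuous up to $\Gamma_f$.
- Away from the cusps, $(\mathbf u,p)$ is analytic up to $\Gamma_f$ and satisfies the boundary conditions pointwise.
- At distance $r$ from a cusp the stress is $O(r^{-1/2})$. In particular, no force is concentrated there.

Consider also the homogeneous Stokes flow in $-d<y<0$ with $\mathbf u=\mathbf g$ on $\Gamma_D$ and $u_2=\partial_yu_1=0$ on $y=0$. Its surface velocity $U_{\mathbf g}=u_1(\cdot,0)$ is analytic and depends continuously on $\mathbf g$. Our hypothesis is

**(H)** $U_{\mathbf g}$ has exactly two zeros in $\mathbb T$, and both are simple.

### 2.3. Optimization problem and main result

Following [11], let $\mathbf u_N$ be the flow in a trial domain with zero traction on $\Gamma_f$. Let $\mathbf u_D$ be the flow with zero normal velocity and zero shear stress there. The three costs are
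$$\tfrac12\int_\Omega|\nabla(\mathbf u_D-\mathbf u_N)|^2,\qquad \tfrac12\int_{\Gamma_f}(\mathbf u_N\cdot\mathbf n)^2,\qquad \tfrac12\int_{\Gamma_f}|\mathbb S(\mathbf u_D,p_D)\mathbf n|^2.$$
A solution of (1) solves both auxiliary problems, so all three costs vanish at it.

**Theorem 2.1.** *Let $\mathbf g^\circ\in\mathcal G$ satisfy (H), and let $N\in\mathbb N$. There are $\varepsilon_0,C>0$ and an open neighbourhood $\mathcal N$ of $\mathbf g^\circ$ in $\mathcal G$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $\mathbf g\in\mathcal N$, problem (1) has a solution with zero, one or three cusps and with $\Gamma_f\subset\{|y|\le C\varepsilon\}$. The cusps lie in one disc of radius $\varepsilon^N$, outside which the slope of $\Gamma_f$ is at most $C\varepsilon$.*

*(ii) The set of $\mathbf g\in\mathcal N$ for which there is such a solution with at least one cusp contains an open dense subset of $\mathcal N$.*

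## 3. Complex formulation and approximate solvability of the state equations

For periodic holomorphic functions $\mathsf W,\mathsf X$ put
$$F=iy\mathsf W+\mathsf X,\qquad \psi=\operatorname{Im}F,\qquad \mathbf u=(\psi_y,-\psi_x),\qquad p=-2\operatorname{Re}\mathsf W'-2y.\tag{2}$$
This solves the first line of (1). With vectors written as complex numbers and $\tau=in$, a direct computation gives
$$F_{\bar z}=-\tfrac12\mathsf W,\qquad u=\tfrac12\mathsf W+\overline{F_z},\qquad \mathbb Sn=2i\,\partial_\tau(u-\mathsf W)+2yn.\tag{3}$$

### 3.1. The floor

Split $(\mathsf W,\mathsf X)$ into its upper part $(a,b)$ and its lower part $(a^-,b^-)$. For $n\ge1$, the coefficient $\psi_n(y)$ of $e^{inx}$ in $\psi$ is given by
$$2\psi_n=\big(y\hat a(n)-i\hat b(n)\big)e^{-ny}+\big(y\,\overline{\hat a^-(-n)}+i\,\overline{\hat b^-(-n)}\big)e^{ny}.$$
The floor condition prescribes $\psi_n(-d)$, $\psi_n'(-d)$ and the mean velocity. It is therefore equivalent to
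$$(a,b)=\mathcal R(a^-,b^-)+\varepsilon\mathcal B\mathbf g,\qquad \operatorname{Re}\langle a^-\rangle=\varepsilon\langle g_1\rangle.\tag{4}$$
The real-linear operators $\mathcal R$ and $\mathcal B$ act mode by mode and annihilate constants. The matrices of $\mathcal R$ are $O(ne^{-2nd})$. Those of $\mathcal B$ are $O(e^{-nd})$, with inverses $O(ne^{nd})$.

Let $\mathcal O$ be the space of pairs of bounded upper functions on $y>-d/2$. Let $\mathcal I$ be the space of pairs of bounded lower functions on $y<-d/2$. Both carry the supremum norm, and $\mathcal R:\mathcal I\to\mathcal O$ is compact.

Let $\Lambda$ be the Fourier multiplier on upper functions with symbol
$$\Lambda_n=\frac1{n^2}\,\frac{\sinh 2s-2s}{e^s\cosh s-s},\qquad s=nd.$$
Then $\Lambda_n>0$ and $\Lambda_n\asymp n^{-2}$.

**Lemma 3.1.** *The maps $\mathcal K(a,b)=(a,b)-\mathcal R(a^*,0)$ and $\mathcal K_0(a,b)=(a,b)-\mathcal R(a^*,b^*)$ are isomorphisms of $\mathcal O$. For upper $H$, the second component of $\mathcal SH:=\mathcal K^{-1}\mathcal R(0,H^*)$ is $H+\Lambda H''$.*

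*Proof.* The equation $(a,b)=\mathcal R(a^*,H^*)$ says that
$$\hat a(n)\,y\cosh ny+\tfrac i2\big(\hat H(n)e^{ny}-\hat b(n)e^{-ny}\big)$$
has a double zero at $y=-d$. Taking the Wronskian with $y\cosh ny$ gives
$$(e^s\cosh s-s)\hat b(n)=(e^{-s}\cosh s+s)\hat H(n),$$
that is, $\hat b(n)=(1-n^2\Lambda_n)\hat H(n)$. The choices $H=0$ and $H=b$ show that $\mathcal K$ and $\mathcal K_0$ are injective. Both are compact perturbations of the identity. ∎

### 3.2. The free surface

A *configuration* is a quadruple $\mathsf c=(h,v,a,b)$ with $(a,b)\in\mathcal O$, such that for some $\delta>0$:

- $h$ is upper and holomorphic in $\operatorname{Im}\zeta>-\delta$;
- $v$ is real and holomorphic in $|\operatorname{Im}\zeta|<\delta$, except possibly for simple poles on $\mathbb R$.

Put $\gamma=-2\sum n|\hat h(n)|^2$ and
$$Z=2ih^*+i\gamma,\qquad z=\zeta+Z,\qquad X=\zeta+i(h^*-h),\qquad Y=h+h^*+\gamma.$$
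Then $z=X+iY$ and $\langle YX'\rangle=0$. Define real periodic functions $\beta,\alpha$ by
$$\beta'=YX',\quad\langle\beta X'\rangle=0,\qquad \alpha'=\beta X',\quad\langle\alpha\rangle=0,$$
and set
$$G=\beta+\tfrac i2Y^2,\qquad A=\alpha+\tfrac16Y^3,\qquad W=vz'-G,\qquad \chi=A-iYW.$$
On $\mathbb R$ we have $dG=Y\,dz$ and $dA=\operatorname{Re}(\bar G\,dz)$.

From now on $P$ and $Q$ are taken in the strip $-\delta<\operatorname{Im}\zeta<0$. In all our configurations $Z=O(\varepsilon)$ in the lower half-plane, so
$$(a^-,b^-)=\big(Q[W-a\circ z],\,Q[\chi-b\circ z]\big)\circ z^{-1}$$
is a well defined element of $\mathcal I$. The *residuals* of $\mathsf c$ are
$$\begin{aligned}\mathcal E_1&=P[W-a\circ z],&\mathcal E_3&=(a,b)-\mathcal R(a^-,b^-)-\varepsilon\mathcal B\mathbf g,\\ \mathcal E_2&=P[\chi-b\circ z],&\mathcal E_4&=\operatorname{Re}\langle a^-\rangle-\varepsilon\langle g_1\rangle.\end{aligned}$$

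**Lemma 3.2.** *Suppose that all four residuals vanish, that $vz'$ has no poles, and that $z$ is injective on $\operatorname{Im}\zeta\le0$. Suppose also that $z''\ne0$ and $\operatorname{Im}(z'''/z'')<0$ at every real zero of $z'$. Then (1) has a solution with $\Gamma_f=z(\mathbb R)$, whose cusps are the images of these zeros.*

*Proof.* Since $\mathcal E_1=\mathcal E_2=0$, the functions $\mathsf W=W\circ z^{-1}$ and $\mathsf X=\chi\circ z^{-1}$ equal $a+a^-$ and $b+b^-$. Here $a^-,b^-$ are holomorphic everywhere below $\Gamma_f$. By (4), $a$ and $b$ extend to $y>-d$, and the flow (2) satisfies the floor condition. Near the floor it is the sum of an analytic flow and the half-plane Stokes extension of $\varepsilon\mathbf g$, so it lies in $H^1\times L^2$ there. The area is $2\pi\langle(Y+d)X'\rangle=2\pi d$.

On $\Gamma_f$ we have $F=A$. Differentiating along $\Gamma_f$ gives
$$F_z\,dz=\tfrac12\bar G\,dz+\tfrac12(W+G)\,d\bar z.$$
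The last term is real, because $W+G=vz'$. Hence $F_z=\bar G+\frac12\bar W$. By (3), $u=W+G=vz'$ is tangent to $\Gamma_f$, and $\mathbb Sn=2iY\tau+2Yn=0$.

Analytic continuation of the identity for $F_z$ gives, near $\mathbb R$,
$$F_z\circ z=G^*+\tfrac12W^*+\frac{z^*(\zeta)-z^*(\bar\zeta)}{2z'(\zeta)}\,W'.$$
The numerator vanishes to second order at each real zero of $z'$. Thus $u\circ z$ is Lipschitz up to $\mathbb R$, and $|\nabla\mathbf u|+|p|\lesssim1/|z'|$ near $\Gamma_f$. This gives the required regularity. Taylor's formula for $z$ shows that the singular points are ordinary cusps. ∎

**Lemma 3.3.** *For every $J$ there is a configuration $\sum_{j=1}^J\varepsilon^j\mathsf c^{(j)}$ with residuals $O(\varepsilon^{J+1})$, where $\mathcal E_1,\mathcal E_2$ are measured uniformly on $|\operatorname{Im}\zeta|\le d/4$. The functions $h^{(j)},v^{(j)}$ are holomorphic in $|\operatorname{Im}\zeta|<d/2$, and $v^{(1)}=U_{\mathbf g}$. The bounds are uniform for bounded $\mathbf g$.*

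*Proof.* The residuals of such a polynomial are smooth in $\varepsilon$. Their $j$th Taylor coefficient is $\mathcal L\mathsf c^{(j)}$ plus a term determined by $\mathbf g$ and the earlier coefficients. The first two components of that term are upper and holomorphic in $\operatorname{Im}\zeta>-d/2$. With the linearized quantities $\alpha=\partial^{-2}(h+h^*)$ and $W=v-\alpha'$,
$$\mathcal L\mathsf c=\big(PW-a,\ P\alpha-b,\ (a,b)-\mathcal R(QW,Q\alpha),\ \langle W\rangle\big).$$

To solve $\mathcal L\mathsf c=(f_1,f_2,f_3,f_4)$, put $(a,b)=\mathcal K_0^{-1}(f_3+\mathcal R(f_1^*,f_2^*))$. Define real $W,\alpha$ by
$$PW=a+f_1,\quad\langle W\rangle=f_4,\qquad P\alpha=b+f_2,\quad\langle\alpha\rangle=0,$$
and set $h=P\alpha''$ and $v=W+\alpha'$. This determines the coefficients recursively.

At first order, $\psi=y\operatorname{Re}W+\operatorname{Im}\alpha$ is odd in $y$ and has floor velocity $\mathbf g$. Hence $v^{(1)}=\psi_y(\cdot,0)=U_{\mathbf g}$. ∎

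## 4. Sensitivity with respect to a cusped perturbation of the domain

### 4.1. Model cusps

Let $m\in\{1,2\}$. Consider parameters $\vartheta=(q_j,\omega_j,c_l)$, with $q_j,\omega_j\in\mathbb C$ for $1\le j\le m$ and real $c_1<\dots<c_{2m-1}$, subject to
$$\operatorname{Im}\omega_j>2,\qquad \sum_lc_l=2\sum_j\operatorname{Re}\omega_j.\tag{5}$$
Put
$$T(\omega)=\omega+\sum_j\frac{q_j}{\omega-\omega_j},\qquad M(\vartheta)=\frac12\sum_j\bar q_j+\frac12\int_0^\infty\xi\,\Big|\sum_jq_je^{i\xi\omega_j}\Big|^2d\xi,\tag{6}$$
$$\Phi(\vartheta)=\big(T'(c_1),\dots,T'(c_{2m-1}),M(\vartheta)\big)\in\mathbb C^{2m}.$$
The number $M(\vartheta)$ is the strength mentioned in the introduction. We call $\vartheta$ a *model* if the following hold.

- $T$ is injective on $\operatorname{Im}\omega\le0$, and its critical points there are exactly the $c_l$.
- $T''\ne0$ and $\operatorname{Im}(T'''/T'')<0$ at each $c_l$.
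- $\Phi$ is a submersion at $\vartheta$.

**Lemma 4.1.** *Every open ray from the origin in $\mathbb C$ contains $M(\vartheta)$ for some model $\vartheta$. One can take $m=2$ for the positive real axis and $m=1$ for every other ray.*

*Proof.* The dilation $(q,\omega,c)\mapsto(r^2q,r\omega,rc)$ preserves the three conditions and multiplies $M$ by $r^2$. So it suffices to arrange $\operatorname{Im}\omega_j>0$.

*Cissoids.* Let $m=1$, $\omega_1=re^{i\theta}$ with $0<\theta<\pi$, and $q_1=\bar\omega_1^2$. The critical points are $c_1=2\operatorname{Re}\omega_1$ and $2i\operatorname{Im}\omega_1$. The quotient $T'''/T''=-3/\bar\omega_1$ at $c_1$ has negative imaginary part.

In the variable $w=(\omega-\omega_1)/\bar\omega_1$, the map $T$ identifies only $w$ and $1/w$. The closed lower half-plane becomes a half-plane that has $1$ on its boundary and omits $0$. Its image under $1/w$ is a disc touching it only at $1$. Hence $T$ is injective there.

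We have $2M=r^2\Gamma(\theta)$, where
$$\Gamma=e^{2i\theta}+\frac1{4\sin^2\theta},\qquad \operatorname{Im}(\bar\Gamma\,\Gamma')=\frac3{2\sin^2\theta}>0.$$
Thus $\arg\Gamma$ increases from $0$ to $2\pi$, and $(r,\theta)\mapsto M$ is a diffeomorphism onto $\mathbb C\setminus[0,\infty)$. Since also $\partial T'(c_1)/\partial q_1\ne0$, the map $\Phi$ is a submersion.

*An inverted deltoid.* Let
$$T=\omega+\frac{28\omega-80i}{\omega^2-2i\omega-8},\qquad T'=\frac{\omega(\omega^2-48)(\omega-4i)}{(\omega^2-2i\omega-8)^2}.$$
The poles are $i\pm\sqrt7$ and the real critical points are $0,\pm4\sqrt3$, so the equality in (5) holds. The imaginary part of $T'''/T''$ is $-1/2$ at $0$ and $-1/8$ at $\pm4\sqrt3$. Since $\sum q_j=28$, we have $M>0$.

For injectivity, write
$$T=2i+\frac{16i}{w+\frac1{2w^2}+\frac12},\qquad w=\frac{4i-\omega}{4i+\omega}.$$
The closed lower half-plane is mapped into $|w|\ge1$, where the deltoid map $w+1/(2w^2)$ is injective. Indeed, equal values at $w\ne w'$ give $1/w+1/w'=2ww'$, which is impossible for distinct points of modulus at least one.

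It remains to check the submersion property. Precompose $T$ with a complex Möbius map near the identity. Then postcompose with the Möbius map that restores $T=\omega+O(1/\omega)$ at infinity. The result again has the form (6). A common real translation of all $\omega_j$ and $c_l$ restores the equality in (5) without changing $\Phi$. The three simple critical points can be moved independently in this way, so the first three components of $\Phi$ form a submersion.

Within their zero set, dilation changes $M$ in the real direction. Precomposition with $\omega/(1+\tau\omega)$, for real $\tau$, also stays in the zero set. As $T=\omega+28/\omega-24i/\omega^2+\cdots$, the derivative at $\tau=0$ is
$$T^2-\omega^2T'-84=-96i/\omega+O(\omega^{-2}).$$
This changes $\operatorname{Im}M=-\frac12\operatorname{Im}\sum q_j$ at a nonzero rate. ∎

### 4.2. The linearized operator

The next lemma collects two classical properties of Toeplitz and Hankel operators.

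**Lemma 4.2.** *(a) If $\varphi$ is lower and bounded, then $P[\varphi f]=P[\varphi Pf]$, and $\|P[\varphi f]\|_s\lesssim\|\varphi\|_\infty\|Pf\|_s$ for $s=0,1$.*

*(b) For every $\varphi\in C^6$, $\ \|P[\varphi\,Qf]\|_1+\|Q[\varphi\,Pf]\|_1\lesssim\|\varphi\|_{C^6}\|f\|_{-2}$.*

*Proof.* (a) Let $P_j$ project onto the modes $n>j$. Then $P_j[\varphi f]=P_j[\varphi P_jf]$, and $\|Pf\|_1^2\asymp\sum_{j\ge0}(2j+1)\|P_jf\|_0^2$.

(b) The weighted matrix entries are $O((|n|+|n'|)^{-3})\|\varphi\|_{C^6}$, which is square summable. ∎

For the rest of this section fix $K\ge1$ and a smooth real function $U$ on $\mathbb T$ with exactly two zeros, both simple. Let $\eta$ be small and $0<\varepsilon\le\eta$. Implicit constants depend only on $U$, $K$, $d$ and, where one occurs, the model.

Let $V$ be real-valued on $\mathbb T$, with
$$\|V\|_{C^8}\le K\varepsilon,\qquad \|V/\varepsilon-U\|_{C^1}\le\eta.\tag{7}$$
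Then $V$ has exactly two zeros $\xi_c,\xi_d$, with $-V'(\xi_c)\asymp\varepsilon\asymp V'(\xi_d)$. Put
$$Lk=iP[Vk]+\Lambda k,\qquad \Pi=\sum_{n\ge1}e^{in(\xi-\xi_c)}.$$
The distribution $\Pi$ belongs to $H^{-3/4}$, and $\|V\Pi\|_1\lesssim\varepsilon$. The energy identity in the next proof is an elementary form of the radial point estimates of microlocal analysis.

**Lemma 4.3.** *For each upper $f\in H^1$ there are a unique $M_f\in\mathbb C$ and a unique upper $\rho_f\in L^2$ with $L(M_f\Pi+\rho_f)=f$. They satisfy*
$$\varepsilon^{1/2}\big(|M_f|+\|\rho_f\|_{-1}\big)+\varepsilon\|\rho_f\|_0+\|V\rho_f\|_1\lesssim\|f\|_1.$$

*Proof.* Suppose that $k=M_f\Pi+\rho_f$ solves $Lk=f$. The equation and Lemma 4.2(b) give
$$\|Vk\|_1\lesssim\|f\|_1+\|k\|_{-1}.$$
Hence $V\rho_f\in H^1$. This function vanishes at $\xi_c$ and $\xi_d$, because $\rho_f\in L^2$. Therefore $(Vk)(\xi_c)=iM_fV'(\xi_c)$. By Plemelj's formula,
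$$\sum_{n\ge1}\widehat{Vk}(n)\,\overline{\hat k(n)}=\tfrac12\overline{M_f}\,(Vk)(\xi_c)+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb T}V|k|^2.$$
The last term is real. Pairing $Lk=f$ with $k$ and taking real parts yields
$$-\tfrac12V'(\xi_c)|M_f|^2+\sum\Lambda_n|\hat k(n)|^2\le\|f\|_1\|k\|_{-1}.$$
Thus $\varepsilon^{1/2}|M_f|+\|k\|_{-1}\lesssim\|f\|_1$, and then $\|V\rho_f\|_1\lesssim\|f\|_1$. Hardy's inequality bounds $\varepsilon\|\rho_f\|_0$. This proves the estimate and uniqueness.

For existence, factor
$$V=c\,(1-e^{i(\xi-\xi_c)})\,e^{\phi}\,(1-e^{-i(\xi-\xi_d)})\,e^{\bar\phi},$$
with a constant $c\neq0$ and an upper $\phi\in C^2$. This is possible because $V/(\sin\frac{\xi-\xi_c}2\sin\frac{\xi-\xi_d}2)$ is periodic, real and nowhere zero. Given an upper $B\in H^1$, set
$$B_1=c^{-1}P[e^{-\bar\phi}B],\qquad B_2=e^{-\phi}\,\frac{B_1-B_1(\xi_d)}{1-e^{-i(\xi-\xi_d)}},$$
$$\mathcal DB=B_2(\xi_c)\,\Pi+\frac{B_2-B_2(\xi_c)e^{i(\xi-\xi_c)}}{1-e^{i(\xi-\xi_c)}}.$$
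Both quotients lie in $L^2$ by Hardy's inequality, since $B_2$ is $H^1$ near $\xi_c$. They are upper, because their coefficients with $n\le0$ have constant modulus. Moreover $P[V\mathcal DB]=B$.

It remains to solve $iB+\Lambda\mathcal DB=f$. The operator $\Lambda\mathcal D$ maps $H^1$ into $H^{5/4}$, so it is compact on $H^1$. The operator $i+\Lambda\mathcal D$ is injective by uniqueness, and the Fredholm alternative applies. ∎

### 4.3. Correction of an approximate solution

Let $0<\delta\le\varepsilon^8$ and $0<\mu\le\delta^2$. We identify the line $\mathcal C=\{\operatorname{Im}\zeta=-\delta\}$ with $\mathbb T$ through $\zeta=\xi-i\delta$, and take all norms $\|\cdot\|_s$ on $\mathcal C$. Then $\|f^*\|_s\le\|f\|_s$ for upper $f$.

A configuration $\mathsf c_0=(h_0,v_0,a_0,b_0)$ is *$\delta$-regular* if:

- $h_0$ and $v_0$ are holomorphic in $|\operatorname{Im}\zeta|\le\delta/\varepsilon$, and their derivatives of orders $0$ to $8$ are bounded there by $K\varepsilon$;
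- $\|(a_0,b_0)\|_{\mathcal O}\le K\varepsilon$;
- the function $V(\xi)=v_0(\xi)$, $\xi\in\mathbb R$, satisfies (7).

We regard $V$ and $\Pi$ as functions of the coordinate $\xi$ on $\mathcal C$.

**Proposition 4.4.** *Let $\mathsf c_0$ be $\delta$-regular, and suppose that for some $M_0\in\mathbb C$ its residuals satisfy*
$$\|\mathcal E_1\|_1+\|\mathcal E_2-M_0\Lambda\Pi\|_1+\|\mathcal E_3\|_{\mathcal O}+|\mathcal E_4|\le\varepsilon\mu.\tag{8}$$
*The following hold if $\eta$ is small enough, depending only on $U,K,d$ and, in (b), on $\vartheta_*$.*

*(a) If $M_0=0$, there is a configuration $\mathsf c$ without poles such that $\mathcal E_1,\mathcal E_3,\mathcal E_4$ vanish and $\mathcal E_2=\lambda\Lambda\Pi$ on $\mathcal C$, with $|\lambda|\le\mu$. Moreover*
$$\|h-h_0\|_0+\|v-v_0\|_0+\|(a-a_0,b-b_0)\|_{\mathcal O}\lesssim\mu/\varepsilon.$$

*(b) Let $\vartheta_*$ be a model, $\mu=\delta^2$ and $|M_0/\delta^2-M(\vartheta_*)|\le\eta$. Then (1) has a solution with exactly $2m-1$ cusps and with $|y|\lesssim\varepsilon$ on $\Gamma_f$. The cusps lie in a disc of radius $\delta/\varepsilon$, outside which the slope of $\Gamma_f$ is $O(\varepsilon)$.*

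*Proof.* Translate so that $\xi_c=0$. The unknowns are an upper function $f$, an element $\mathbf s\in\mathcal O$, a real number $\kappa$ and, in case (b), a vector $\mathbf w\in\mathbb C^{2m}$. They range over the convex set
$$\|f\|_1\le\varepsilon^{2/3}\mu,\qquad \|\mathbf s\|_{\mathcal O}+|\kappa|\le\varepsilon^{5/6}\mu,\qquad |\mathbf w|\le\varepsilon^{1/7}.\tag{9}$$
From them we build a configuration $\mathsf c$ and compute its residuals. A subscript $1$ on a quantity derived from a configuration denotes its value for $\mathsf c$ minus its value for $\mathsf c_0$.

**Step 1. The perturbed surface.** In case (b), use a continuous local right inverse of $\Phi$ at $\vartheta_*$ to define $\vartheta$ by
$$\Phi(\vartheta)=(0,\dots,0,M_0/\delta^2)+\mathbf w.$$
By (5), there are real numbers $r_l$ with
$$\mathcal V(\omega):=\frac{\prod_j(\omega-\omega_j)(\omega-\bar\omega_j)}{\prod_l(\omega-c_l)}=\omega+\sum_l\frac{r_l}{\omega-c_l}.$$
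Put $\zeta_j=\delta\bar\omega_j$, $E_j=(e^{-i(\zeta-\zeta_j)}-1)^{-1}$, and
$$t=\frac{\delta^2}2\sum_j\bar q_jE_j,\qquad \sigma=\frac{V'(0)\delta^2}2\sum_lr_l\cot\frac{\zeta-\delta c_l}2,\qquad \tilde v=v_0+\sigma.$$
In case (a), put $t=\sigma=0$, $T(\omega)=\mathcal V(\omega)=\omega$ and $M(\vartheta)=0$.

On $\mathcal C$, the function $t$ is upper and $\sigma$ is lower. Their Fourier coefficients in $\xi$ are $O(\mu e^{-|n|\delta})$ and $O(\varepsilon\mu e^{-|n|\delta})$ respectively. For $|\operatorname{Re}\zeta|\le\pi$ and $|\operatorname{Im}\zeta|\le\delta/\varepsilon$,
$$\tilde v(\zeta)=V'(0)\,\delta\,\mathcal V(\zeta/\delta)+O\big(\varepsilon(|\zeta|^2+\delta^2)\big).\tag{10}$$
We have $|\mathcal V(\omega)|\asymp1+|\omega|$ on $\operatorname{Im}\omega=-1$, and $\xi_d$ is a simple zero of $v_0$. Hence, on $\mathcal C$,
$$|\tilde v|\gtrsim\varepsilon\big(\delta+\operatorname{dist}(\xi,\{0,\xi_d\})\big),\qquad |\tilde v-V|\lesssim\varepsilon\delta,\qquad |\tilde v'|\lesssim\varepsilon.\tag{11}$$

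Let $k=M_f\Pi+\rho_f$ be given by Lemma 4.3. Then
$$|M_f|+\|\rho_f\|_{-1}\lesssim\varepsilon^{1/6}\mu,\qquad \varepsilon\|\rho_f\|_0+\|V\rho_f\|_1\lesssim\mu.$$
Define
$$\rho=P[V\rho_f/\tilde v],\qquad h=h_0+t+\rho.$$
Write $\rho=\rho_f+P\phi$, with $\phi=(V/\tilde v-1)\rho_f$. By (11) and the Cauchy–Schwarz inequality, $\|\phi\|_{L^1}\lesssim\delta^{1/2}\mu/\varepsilon\le\varepsilon\mu$. Since $\sigma$ is lower, $P[\tilde v\rho]=P[V\rho_f]-P[v_0Q\phi]$. Together with (11) and Lemma 4.2(b), this gives
$$\|\rho\|_0+\delta\|\rho\|_1\lesssim\mu/\varepsilon,\qquad \rho=\rho_f+O_{-1}(\varepsilon\mu),\qquad P[\tilde v\rho]=P[Vk]+O_1(\varepsilon\mu).\tag{12}$$

The function $E_j(\sigma-\sigma(\zeta_j))$ is lower, so
$$P[\tilde vE_j]=\tilde v(\zeta_j)E_j+P[E_j(v_0-v_0(\zeta_j))].$$
The last term is $O_1(\varepsilon)$. Also $\|E_j\|_1\lesssim\delta^{-3/2}$, while $\tilde v(\zeta_j)=O(\varepsilon\delta^2)$ by (10), because $\mathcal V(\bar\omega_j)=0$. Hence
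$$P[\tilde vt]=O_1(\varepsilon\mu).\tag{13}$$
This cancellation is the reason for the choice of $\sigma$.

The bounds on $t$ and $\rho$ give $|\gamma_1|\lesssim\mu$. Each $\varphi\in\{h_1,X_1,Y_1,Z_1\}$ therefore satisfies
$$\|\varphi\|_{-1}+\delta^{1/2}\|\varphi\|_0+\delta\|\varphi\|_\infty+\delta^{3/2}\|\varphi\|_1\lesssim\mu\le\delta^2.\tag{14}$$
On $\operatorname{Im}\zeta\le\delta/2$ we have $|(\rho^*)'|\lesssim\delta^{-3/2}\|\rho\|_0\lesssim\varepsilon^3$. Thus, in that half-plane and for $|\operatorname{Re}\zeta|\le\pi$,
$$z'=1+2i(t^*)'+O(\varepsilon)=T'(\zeta/\delta)+O(\varepsilon).\tag{15}$$
In particular $|z'|\asymp1$ on $\operatorname{Im}\zeta\le-\delta/2$. By Lemma 4.2(a), the operator $\mathcal P\varphi=P[\varphi/z']$ is uniformly bounded on upper functions in $L^2$ and in $H^1$. It is the inverse of $\varphi\mapsto P[z'\varphi]$.

**Step 2. The gravity terms.** Put
$$D=Y_1X_0'-X_1Y_0'+Y_1X_1'.$$
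Then $(YX')_1=D+(Y_0X_1)'$, so $\langle D\rangle=0$. By (14), $\|D\|_{-1}+\delta^{1/2}\|D\|_0\lesssim\mu$. We claim that
$$PD=\delta^2M(\vartheta)\,\Pi+\rho_f+O_{-1}(\varepsilon\mu).\tag{16}$$

The terms of $Y_1X_1'$ that contain $\rho$, $\rho^*$ or $\gamma_1$ are $O(\delta^{1/2}\mu/\varepsilon)$ in $L^1$. Hence
$$PD=t+\rho_f+PD_t+O_{-1}(\varepsilon\mu),\qquad D_t=i(t+t^*)(t^*-t)'.$$
This proves (16) in case (a). In case (b), $|D_t|\lesssim\delta^4(\delta+|\xi|)^{-3}$ on $\mathcal C$. The $n$th coefficient of $t+D_t$ on $\mathcal C$ is therefore
$$\tfrac12\delta^2\sum\bar q_j+\langle D_t\rangle+O\big(\delta^2\min(1,n\delta)\big),\qquad n\ge1.$$
The mean $\langle D_t\rangle=\frac12\delta^4\sum_nn|\sum_jq_je^{in\delta\omega_j}|^2$ is a Riemann sum. It equals $\delta^2$ times the second term of $M(\vartheta)$ in (6), up to $O(\delta^3)$. The errors are $O_{-1}(\delta^{5/2})$, and (16) follows.

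Define $\Theta$ and $\Xi$ by
$$\beta_1=Y_0X_1+\Theta,\qquad \alpha_1=\beta_0X_1+\tfrac12Y_0X_1^2+\Xi.$$
Differentiation gives $\Theta'=D$ and $\Xi'=\Theta X'-\frac12Y_0'X_1^2$. As $\|\partial^{-1}D\|_\infty\lesssim\mu\delta^{-1/4}$, (14) yields
$$\Xi'=\partial^{-1}D+\langle\Theta\rangle X'+O_0(\varepsilon\mu).$$
Taking means gives $\langle\Theta\rangle=O(\varepsilon\mu)$. Also $\langle\alpha_1\rangle=0$ gives $\langle\Xi\rangle=O(\varepsilon\mu)$. Hence
$$\Theta=\partial^{-1}D+O_1(\varepsilon\mu),\qquad \Xi=\partial^{-2}D+O_1(\varepsilon\mu).\tag{17}$$
We also have the exact identity
$$G_1=Y_0Z_1+\Theta+\tfrac i2Y_1^2.\tag{18}$$

**Step 3. The velocity and the floor.** Put $H=P\partial^{-2}D$ and
$$(a_1,b_1)=\mathcal SH+\mathbf s,$$
which is $O(\mu)$ in $\mathcal O$. On the line $\operatorname{Im}\zeta=-d/4$ we have $Z=O(\varepsilon)$ and $Z_1=O(\mu)$. Thus $(a\circ z)_1-a_1=O(\varepsilon\mu)$ on that line, and consequently
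$$P(a\circ z)_1=a_1+O_1(\varepsilon\mu),\qquad Q(a\circ z)_1=O(\varepsilon\mu)\ \text{ on }\operatorname{Im}\zeta\le-d/3.\tag{19}$$
The same holds for $b$.

We complete the configuration by $v=\tilde v+\nu$, where $\nu$ is the real function with
$$\langle\nu\rangle=\kappa,\qquad P\nu=\mathcal PP[G+a\circ z-v_0z'].$$
Since $\sigma z'$ and $z'Q\nu$ are lower, $\mathcal E_1(\mathsf c)=0$. The argument of $\mathcal P$ equals
$$P[G_1+(a\circ z)_1-v_0Z_1']-\mathcal E_1(\mathsf c_0).$$
We use (14), (18) and (19), and apply Lemma 4.2(b) to $Y_0Z_1$ and $v_0Z_1'$. This gives
$$\|\nu\|_0+\|\Theta\|_0+\delta^{1/2}\big(\|\nu\|_1+\|\Theta\|_1\big)\lesssim\mu.$$
With (14), it follows that
$$\|Y_1\nu\|_1+\|Y_1\Theta\|_1+\|Y_1^3\|_1\lesssim\delta^{1/4}\mu\le\varepsilon\mu.\tag{20}$$

Next, $W_1=v_0Z_1'+(\sigma+\nu)z'-G_1$, and $(\sigma+\nu)Z_1'$ is $O(\varepsilon\mu)$ in $L^1$. Hence
$$W_1=\nu-\partial^{-1}D+O_{-2}(\varepsilon\mu).$$
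The function $\nu-\partial^{-1}D$ is real with mean $\kappa$. Therefore $\mathcal E_1(\mathsf c)=0$ and (19) imply
$$PW_1=a_1+O_1(\varepsilon\mu),\qquad QW_1=\kappa+a_1^*+O_{-2}(\varepsilon\mu).\tag{21}$$

Expanding $\chi_1=A_1+iY_1G-iY_1vz'-iY_0W_1$ gives the exact identity
$$\chi_1=\Xi-iY_1vz'+\big[\beta_0Z_1+\tfrac12Y_0Z_1^2-iY_0W_1\big]+\big[iY_1\Theta-\tfrac13Y_1^3\big].\tag{22}$$
The second bracket is $O_1(\varepsilon\mu)$ by (20). The first is $O_{-2}(\varepsilon\mu)$. Its upper part is $O_1(\varepsilon\mu)$, by (21) and Lemma 4.2(b), because $Z_1$ and $Z_1^2$ are lower.

Further, $Y_1v_0z_0'=O_{-1}(\varepsilon\mu)$, and the rest of $Y_1vz'$ is $O(\varepsilon\mu)$ in $L^1$. By (17),
$$Q\chi_1=H^*+O_{-2}(\varepsilon\mu).\tag{23}$$

On $\operatorname{Im}\zeta\le-d/3$, lower functions are bounded by a constant times their $H^{-2}(\mathcal C)$ norm. On $y<-d/2$ we have $z^{-1}-\mathrm{id}=O(\varepsilon)$ and $z^{-1}-z_0^{-1}=O(\mu)$, while the lower functions belonging to $\mathsf c_0$ are $O(\varepsilon)$. So (19), (21) and (23) give
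$$(a^-,b^-)_1=(\kappa+a_1^*,\,H^*)+O(\varepsilon\mu)\quad\text{in }\mathcal I.$$
By the definition of $\mathcal S$,
$$\mathcal E_3(\mathsf c)=\mathcal K\mathbf s+O(\varepsilon\mu),\qquad \mathcal E_4(\mathsf c)=\kappa+O(\varepsilon\mu).\tag{24}$$

**Step 4. The residual $\mathcal E_2$.** Let $B=P[iY_1v]$. Since $\sigma$ is lower, $P[\tilde v\,QY_1]=P[v_0\,QY_1]=O_1(\varepsilon\mu)$. Thus (12), (13) and (20) give
$$B=iP[Vk]+O_1(\varepsilon\mu).$$
By (8), (17), (19) and (22),
$$\mathcal E_2(\mathsf c)=M_0\Lambda\Pi+H-b_1-P[z'B]+O_1(\varepsilon\mu).$$
Lemma 3.1 gives $H-b_1=-\Lambda PD+O_1(\varepsilon^{5/6}\mu)$. Put
$$\lambda=M_0+M_f-\delta^2M(\vartheta).$$
Then (16) yields
$$\mathcal E_2(\mathsf c)-\lambda\Lambda\Pi=-P[z'B]-\Lambda k+O_1(\varepsilon^{5/6}\mu).$$

We apply $\mathcal P$ to this equation, using $\mathcal P\Lambda k-\Lambda k=-\mathcal PP[Z'\Lambda k]$. By (15) and Lemma 4.2(a), the part $Z'-2i(t^*)'$ of $Z'$ contributes $O_1(\varepsilon\mu)$. For the other part we use $\|P[e^{-in\xi}\varphi]\|_1\le n^{-1/4}\|\varphi\|_{5/4}$, which gives
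$$\|P[(t^*)'\Lambda k]\|_1\lesssim\sum_{n\ge1}\delta^2n^{3/4}e^{-n\delta}\,\|k\|_{-3/4}\lesssim\delta^{1/4}\mu/\varepsilon\le\varepsilon\mu.$$
Since $Lk=f$, we conclude that
$$\mathcal P\big(\mathcal E_2(\mathsf c)-\lambda\Lambda\Pi\big)=-f+O_1(\varepsilon^{5/6}\mu).\tag{25}$$

**Step 5. The fixed point.** In case (b), put
$$\mathcal E_5=\big(z'(\delta c_1),\dots,z'(\delta c_{2m-1}),-\lambda/\delta^2\big).$$
By (15) and the bound on $M_f$, we have $\mathcal E_5=\mathbf w+O(\varepsilon^{1/6})$. With (24) and (25), this shows that
$$(f,\mathbf s,\kappa,\mathbf w)\mapsto\big(f+\mathcal P(\mathcal E_2-\lambda\Lambda\Pi),\ \mathbf s-\mathcal K^{-1}\mathcal E_3,\ \kappa-\mathcal E_4,\ \mathbf w-\mathcal E_5\big)$$
maps the set (9) into itself.

Give this set the topology of convergence of each Fourier coefficient. It is then compact and metrizable. The map is continuous. Indeed, along a convergent sequence $\rho$ converges weakly on $\mathcal C$, hence locally uniformly above $\mathcal C$. All later operations can be carried out on the line $\operatorname{Im}\zeta=-\delta/2$, where convergence is uniform.

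The Schauder–Tychonoff theorem gives a fixed point. At it, $\mathcal E_1$, $\mathcal E_3$ and $\mathcal E_4$ vanish and $\mathcal E_2=\lambda\Lambda\Pi$. In case (a) we have $\lambda=M_f$, and (a) is proved. In case (b) we also have $\lambda=0$ and $z'(\delta c_l)=0$. Thus all residuals vanish and $vz'$ has no poles.

**Step 6. Injectivity in case (b).** Suppose that the remaining hypotheses of Lemma 3.2 fail along a sequence with $\eta\to0$. Then $\vartheta\to\vartheta_*$. Let $T_*$ be the map belonging to $\vartheta_*$. By (15),
$$z_\delta(\omega):=\delta^{-1}\big(z(\delta\omega)-z(0)\big)\to T_*(\omega)-T_*(0)$$
locally uniformly in $\operatorname{Im}\omega<1/2$. By (15) and Hurwitz's theorem, the $\delta c_l$ are eventually the only zeros of $z'$ in $\operatorname{Im}\zeta\le0$, and they satisfy the conditions of Lemma 3.2.

So injectivity must fail: $z(\zeta)=z(\tilde\zeta)$ for two distinct points of the closed lower half-plane. There $|t^*|\lesssim\delta$, and $Z-2it^*$ has Lipschitz constant $O(\varepsilon)$. Hence $|\zeta-\tilde\zeta|\lesssim\delta$. Since $|z'-1|<1/2$ outside an $O(\delta)$ neighbourhood of $2\pi\mathbb Z$, both points are $O(\delta)$ after a shift by a period.

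As $T_*$ is injective, $\zeta/\delta$ and $\tilde\zeta/\delta$ converge along a subsequence to one point, which must be a critical point of $T_*$. Write them as $c_l+w$ and $c_l+\tilde w$. Taylor's formula gives $w\ne0$ and
$$\tilde w=-w-\frac{z_\delta'''(c_l)}{3z_\delta''(c_l)}\,w^2+O(|w|^3).$$
The quotient converges to a number with negative imaginary part. Since $\operatorname{Im}w\le0$, we get $\operatorname{Im}\tilde w\gtrsim|\operatorname{Im}w|+(\operatorname{Re}w)^2>0$. This is a contradiction.

Lemma 3.2 now gives the solution. The bounds on height and slope follow from (14) and (15). ∎

## 5. Proof of the main theorem and examples

### 5.1. Proof of Theorem 2.1

We may assume $N\ge100$. Let $U=U_{\mathbf g^\circ}$. Take the configurations of Lemma 3.3 with $J=2N+5$. Choose $K$ so that they satisfy the size bounds of Section 4.3 with $K/2$ in place of $K$, for $\|\mathbf g-\mathbf g^\circ\|\le1$ and small $\varepsilon$.

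For a model $\vartheta_*$, choose $\delta^2=|M_0|/|M(\vartheta_*)|$. The condition on $M_0$ in Proposition 4.4(b) then holds on an open sector around the ray through $M(\vartheta_*)$. By Lemma 4.1, finitely many such sectors cover $\mathbb C\setminus\{0\}$. Fix the corresponding models. Let $\eta$ be the least of their thresholds and of the threshold in part (a). Choose $\mathcal N$ so small that $\|U_{\mathbf g}-U\|_{C^1}<\eta/2$ on it.

*Proof of (i).* Let $\mathbf g\in\mathcal N$, and let $\varepsilon$ be small. Apply Proposition 4.4(a) with $\delta=\varepsilon^8$ and $\mu=\varepsilon^{2N+4}$. We obtain a configuration $\mathsf c$ whose only possibly nonzero residual is
$$\mathcal E_2=\lambda\sum_{n\ge1}\Lambda_ne^{-n\varepsilon^8}e^{in(\zeta-\xi_c)},\qquad |\lambda|\le\varepsilon^{2N+4}.$$
By Cauchy's estimates, the corrections to $h$ and $v$, with their derivatives up to order $8$, are $O(\varepsilon^{100})$ on $|\operatorname{Im}\zeta|\le\varepsilon^8/2$. Thus $\mathsf c$ is $\delta$-regular for every $\delta\le\varepsilon^{N+1}$, and the zero $\xi_c$ has moved by $O(\varepsilon^{99})$.

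If $\lambda=0$, Lemma 3.2 applies, since $z'=1+O(\varepsilon)$. It gives a solution without cusps.

If $\lambda\ne0$, put $M_0=\lambda$ and pick one of our models whose sector contains $\lambda$. Set $\mu=\delta^2=|\lambda|/|M(\vartheta_*)|$, so that $\delta\le\varepsilon^{N+1}$. On the new line $\mathcal C$, and with the new $\xi_c$, the $n$th coefficient of $\mathcal E_2-\lambda\Lambda\Pi$ is $O(|\lambda|n^{-2}\min(1,n\varepsilon^8))$. Therefore
$$\|\mathcal E_2-M_0\Lambda\Pi\|_1\lesssim\varepsilon^4\mu.\tag{26}$$
So (8) holds strictly, and Proposition 4.4(b) gives a solution with one or three cusps.

*Proof of (ii).* The datum $\mathbf g$ enters the hypotheses of Proposition 4.4 only through $\mathcal E_3$ and $\mathcal E_4$, and it does so continuously. If $\lambda\ne0$, the strict inequality in (8) thus gives cusped solutions for a whole neighbourhood of $\mathbf g$.

Suppose that $\lambda=0$. Since $Z$ is lower, $P[e^{inz(\zeta)}]$ is a polynomial in $e^{i\zeta}$ of degree exactly $n$. Hence there is an upper trigonometric polynomial $b^\sharp$ with
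$$P[b^\sharp\circ z]=\sum_{1\le n\le\varepsilon^{-8}}\Lambda_ne^{in(\zeta-\xi_c)}.$$
Take any of our models and an arbitrarily small $\delta$. Put $\mu=\delta^2$ and $M_0=\delta^2M(\vartheta_*)$, and replace $b$ by $b-M_0b^\sharp$. Then $\mathcal E_1$ and $\mathcal E_4$ remain zero, and (26) holds.

The coefficients of $\mathcal E_3$ are now $O(\delta^2ne^{-3nd/2})$, with a constant independent of $\delta$. By the bound on the inverse matrices of $\mathcal B$, we have $\mathcal E_3=\varepsilon\mathcal B\mathbf g'$ for an analytic $\mathbf g'$ of zero mean. Moreover $\mathbf g'\to0$ in $\mathcal G$ as $\delta\to0$.

For the datum $\mathbf g+\mathbf g'$, inequality (8) holds strictly. Thus every neighbourhood of $\mathbf g$ contains an open set of data with cusped solutions. ∎

### 5.2. Example 1: perturbations of a flat flow

The stream function $\psi=-\varepsilon y\sin x\cosh y$ solves (1) with a flat surface. Its configuration is $h=b=0$, $v=-\varepsilon\sin\zeta$, $a=Pv$. Write its floor velocity as $\varepsilon\mathbf g^\circ$. Then $U_{\mathbf g^\circ}=-\sin x$, so (H) holds.

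The argument for $\lambda=0$ in Section 5.1 applies to this configuration with either kind of model. For small $\varepsilon$, every neighbourhood of $\mathbf g^\circ$ therefore contains an open set of data with a one-cusp solution and an open set of data with a three-cusp solution. All three alternatives in Theorem 2.1(i) occur.

### 5.3. Example 2: the driven cavity

**Corollary 5.1.** *Let $\mathbf g\in\mathcal G$ satisfy (H), with $g_1$ odd and $g_2$ even. For small $\varepsilon$, the solution in Theorem 2.1(i) can be chosen symmetric under $x\mapsto-x$. Its restriction to $0<x<\pi$ solves the free surface problem in a cavity with slip conditions on the side walls.*

*Proof.* The reflection acts on configurations by conjugating the Fourier coefficients of $(h,iv,ia,b)$. It acts on parameters by $(q,\omega,c)\mapsto(\bar q,-\bar\omega,-c)$, with the order of the indices reversed. The residuals, the map $\Phi$ and the constructions of Steps 1–4 are equivariant. For symmetric configurations the zeros of $V$ are $0$ and $\pi$.

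In Proposition 4.4(a) we may therefore take the fixed point in the symmetric part of (9). Then $\lambda$ is real. If $\lambda<0$ we use the cissoid with $\theta=\pi/2$, and if $\lambda>0$ the inverted deltoid. Both are symmetric. By averaging, $\Phi$ restricts to a submersion between the symmetric subspaces. Hence the second fixed point can also be taken symmetric.

For a symmetric flow, $u_1=\partial_xu_2=0$ on $x=0$ and $x=\pi$. These are the slip conditions. ∎

The cavity of [11, Section 5.3] is the unit square with floor velocity $(4x(x-1),0)$. We take gravity to act downwards. After scaling lengths by $\pi$ and reflecting, $d=\pi$ and
$$g_1=-\frac{32}{\pi^3}\sum_{n\text{ odd}}\frac{\sin nx}{n^3},\qquad g_2=0.$$
Solving the flat problem mode by mode gives
$$U_{\mathbf g}=\frac{32}{\pi^3}\sum_{n\text{ odd}}R(n\pi)\frac{\sin nx}{n^3},\qquad R(s)=\frac{s\cosh s-\sinh s}{\sinh s\cosh s-s}.$$
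Here $R(\pi)>0.18$, and $0<R(n\pi)\le2n\pi/\sinh n\pi<0.01$ for $n\ge3$. Since $|\sin nx|\le n\sin x$ on $[0,\pi]$, we get $U_{\mathbf g}\ge0.17\sin x$ there. Thus (H) holds.

This cavity therefore has a steady free surface whenever the ratio of viscosity to gravity is small enough. The threshold is not explicit, so we make no claim about the particular ratio used in [11].

## Conclusions

For slow driving with two simple surface stagnation points, the steady Stokes free surface problem without surface tension is solvable once cusps are admitted. The three cost functionals of [11], formed with the symmetric stress, then attain the value zero. The cusps are confined to a region smaller than any prescribed power of the driving amplitude.

We have not treated more than one converging stagnation point per period, where cusps of very different sizes would interact. Uniqueness, dynamic stability and the limit of small surface tension are also not addressed. For the last two questions the two kinds of model may behave differently. The signs of the $r_l$ show that the surface flow runs into the cusp of a cissoid and into the outer cusps of the deltoid, but out of its middle cusp.
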